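\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Nearly sharp inequality for $\ell_p$ quasi-norm and $\ell_\infty$-norm\\ on null spaces with $0<p<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest constant $d$ for which $\|h\|_\infty\le d\|h\|_p$ can hold on the null space of an $m\times n$ matrix is the Gelfand width of the $\ell_p$ ball in $\ell_\infty$. For $0<p<1$ and $n$ polynomial in $m$, it is shown to be $m^{1/2-1/p}(\ln(n/m))^{1/p-1}$, up to a power of $\ln\ln(n/m)$. Neither of the previously known bounds has the correct power of the logarithm. The result gives the best uniform entrywise accuracy of $\ell_p$-minimization, and it improves both bounds for the Gelfand widths in $\ell_q$ for every $q>2$.
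\end{abstract}

\section{Introduction}

Suppose that a compressible signal $x\in\R^n$ is observed through $b=\Phi x$, where $\Phi\in\R^{m\times n}$ and $m<n$. A standard estimate $\hat x$ is a solution of
\begin{equation}\label{Pp}
(P_p)\quad \min_{x'}\|x'\|_p,\quad\text{s.t. }\Phi x'=b,
\end{equation}
with $0<p\le1$ \cite{Donoho,Chartrand}. The error $h=\hat x-x$ lies in $\ker\Phi$ and satisfies $\|h\|_p\le2^{1/p}\|x\|_p$. The accuracy of $(P_p)$ in $\ell_q$ is therefore governed by the ratio $\|h\|_q/\|h\|_p$ on the null space.

In 2010, Cai, Wang and Xu \cite{CWX} introduced an inequality between $\ell_1$ and $\ell_2$ for estimating such errors. In 2023, Zhang \cite{Zhang} extended it to $0<p\le1<q$, with a view to $(P_p)$. These inequalities hold for all vectors. The best inequality that can hold on a null space has the constant
\begin{equation}\label{width}
d_{p,q}(m,n)=\inf_{\Phi\in\R^{m\times n}}\ \sup_{h\in\ker\Phi,\ h\ne0}\frac{\|h\|_q}{\|h\|_p},
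\end{equation}
which is the Gelfand width of the $\ell_p$ ball in $\ell_q$.

Put $L=\ln(n/m)$, and assume $16m\le n\le m^A$ for a fixed $A>1$. In 2010, following Kashin \cite{Kashin}, Garnaev and Gluskin \cite{GG} and Donoho \cite{Donoho}, Foucart, Pajor, Rauhut and Ullrich \cite[Theorem 1.1]{FPRU} proved
\begin{equation}\label{small}
c\,(L/m)^{1/p-1/q}\le d_{p,q}(m,n)\le C\,(L/m)^{1/p-1/q},\qquad 0<p\le1,\quad p<q\le2,
\end{equation}
with constants depending on $p$ and $q$. They left the range $q>2$ open. There the known bounds are
\begin{equation}\label{old}
c\,m^{1/2-1/p}\le d_{p,q}(m,n)\le C\,m^{1/2-1/p}L^{1/p-1/2}.
\end{equation}
The lower bound is due to Gluskin \cite{Gluskin} for $p=1$ and to Vyb\'\i ral \cite{Vybiral} for $p<1$. The upper bound is the case $q=2$ of (\ref{small}). The gap $L^{1/p-1/2}$ has an exponent that is unbounded as $p\to0$.

The main result of this letter is that, for $0<p<1$,
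\begin{equation}\label{new}
c\,\frac{m^{1/2-1/p}L^{1/p-1}}{(\ln L)^{4/p-3}}\le d_{p,\infty}(m,n)\le C\,m^{1/2-1/p}L^{1/p-1}.
\end{equation}
For $2<q<\infty$ the same bounds hold with an extra factor $L^{1/q}$ on the right.

The upper bound combines known constructions, and the work lies in the lower bound. Linear algebra on about $2m$ columns gives a null vector with one entry $\sqrt m$ times as large as the typical one. Volume arguments give a null vector that is essentially supported on $m/L$ coordinates, but it may be flat there. We show that every matrix has a null vector with both properties, up to powers of $\ln L$. Convex duality cannot detect the second property, because the $\ell_p$ ball and the $\ell_1$ ball have the same convex hull. Instead, we smooth a nonconvex cost function by a Gaussian and bound its derivatives.

\section{Norm inequality for $\ell_p$ and $\ell_q$ on null spaces}

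Three lemmas precede the main theorems. We write $|\cdot|$ for the Euclidean norm of $\R^m$, $P_V$ for the orthogonal projection onto a subspace $V$, and $z$ for a standard Gaussian vector in $\R^m$. The vector $h_S$ is the restriction of $h$ to an index set $S$. Constants in the lemmas are absolute, and later constants depend only on $p$ and $A$.

The first lemma weights the columns so that few of them have a large component in any small subspace. It is an entropy-penalized variant of the determinant arguments of optimal design \cite{KW}.

\medskip\noindent\textbf{Lemma 1}
Let $\Phi\in\R^{m\times n}$ have rank $m$, and let $n\ge4m$, $0<\varepsilon\le1$ and $\kappa>0$. There exist a set $B$ of $2m$ indices, a probability measure $\nu$ on its complement $\Omega$, and an invertible matrix $T$ such that the columns $a_i$ of $T\Phi$ have the following properties.

(a) Each $a_i$ with $i\in\Omega$ is a combination of $(a_l)_{l\in B}$ whose coefficient vector has $\ell_2$-norm at most $1$.

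(b) $\sum_{i\in\Omega}\nu_ia_ia_i^T+\frac{\varepsilon}{m}\sum_{i\in B}a_ia_i^T=I$.

(c) $\nu_i\le\frac2n(6/\varepsilon)^{m/\kappa}$ for all $i\in\Omega$.

(d) For every subspace $V\subset\R^m$,
\begin{equation}\label{stable}
\sum_i\nu_i\exp\Big(\frac{|P_Va_i|^2}{2\kappa}\Big)\le\exp\Big(\frac{\dim V}{\kappa}\Big).
\end{equation}

\noindent\textbf{[Proof]}
Let $b_i$ be the columns of $\Phi$. Choose $B$ of size $2m$ to maximize the determinant of $H=\sum_{l\in B}b_lb_l^T$. After multiplying $\Phi$ by $H^{-1/2}$, we may assume $H=I$.

Fix $i\notin B$, and put $\lambda_l=b_l^T(I+b_ib_i^T)^{-1}b_l$ for $l\in B\cup\{i\}$. These $2m+1$ numbers add up to $m$. Subtracting $b_lb_l^T$ from $I+b_ib_i^T$ multiplies the determinant by $1-\lambda_l$. By the choice of $B$, the smallest of the numbers is $\lambda_i$. Thus $|b_i|^2/(1+|b_i|^2)=\lambda_i<1/2$, so $|b_i|\le1$. The expansion $b_i=\sum_{l\in B}\ip{b_i}{b_l}b_l$ gives (a), a property that invertible maps preserve.

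Let $\nu^0$ be uniform on $\Omega$, and let $D(\rho\|\rho')=\sum_i\rho_i\ln(\rho_i/\rho'_i)$. For a probability measure $\rho$ on $\Omega$, put
\[
Q(\rho)=\sum_i\rho_ib_ib_i^T+\frac{\varepsilon}{m}I,\qquad
J(\rho)=\ln\det Q(\rho)+\kappa D(\rho\|\nu^0).
\]
Let $\nu$ minimize $J$, and set $a_i=Q(\nu)^{-1/2}b_i$. This gives (b).

Since $\tr Q(\rho)\le2$, we have $(\varepsilon/m)^m\le\det Q(\rho)\le(2/m)^m$. Comparing $\nu$ with $\nu^0$ gives $\kappa D(\nu\|\nu^0)\le m\ln(2/\varepsilon)$. All $\nu_i$ are positive, because $t\ln t$ has derivative $-\infty$ at $0$. The Lagrange condition is
\begin{equation}\label{lagr}
|a_i|^2+\kappa\ln(\nu_i/\nu_i^0)=\gamma\qquad(i\in\Omega)
\end{equation}
for some number $\gamma$. Averaging against $\nu$ and using (b), we get $\gamma\le m+m\ln(2/\varepsilon)\le m\ln(6/\varepsilon)$. As $\nu_i^0\le2/n$, this proves (c).

Now take any $\rho$, and let $t_1\ge\dots\ge t_m>0$ be the eigenvalues of $M=Q(\nu)^{-1/2}Q(\rho)Q(\nu)^{-1/2}$. By (\ref{lagr}),
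\[
0\le J(\rho)-J(\nu)=\ln\det M-\tr(M-I)+\kappa D(\rho\|\nu).
\]
Hence $\sum_j(t_j-1-\ln t_j)\le\kappa D(\rho\|\nu)$. Every term of this sum is nonnegative, and $t\le2(t-1-\ln t)+2$ for $t>0$. Therefore
\[
\sum_i\rho_i|P_Va_i|^2\le\tr(P_VM)\le\sum_{j\le\dim V}t_j\le2\kappa D(\rho\|\nu)+2\dim V.
\]
Taking $\rho_i$ proportional to $\nu_i\exp(|P_Va_i|^2/2\kappa)$ gives (d). \hfill$\square$

\medskip
The second lemma passes from subspaces to pairs of columns. The factor $1/m$ in its conclusion is essential. The use of neighbourhoods to find a small dense set is in the spirit of \cite{ABS}.

\medskip\noindent\textbf{Lemma 2}
Let $1\le\kappa\le m$ and $R=m/\kappa\le2\ln m$. Let $\nu$ be a measure of total mass at most $1$ on a finite family of vectors $a_i\in\R^m$. Suppose that $|a_i|^2\le4m$, that $\sum_i\nu_ia_ia_i^T\preceq I$, and that (\ref{stable}) holds for every $V$. Then, for every integer $j\ge2$,
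\[
\sum_{i,l}\nu_i\nu_l|\ip{a_i}{a_l}|^j\le\frac{CR^7}{m}\,j!\,(16\kappa)^j.
\]

\noindent\textbf{[Proof]}
Fix $u\in[\kappa,4m]$. Put $\theta=u/(4m)$ and $\delta=e^{-u/(8\kappa)}$, so that $1/(4R)\le\theta\le1$ and $\delta\ge e^{-R/2}\ge1/m$. Define
\[
E_i=\{l:|\ip{a_i}{a_l}|\ge u\}\ \subset\ N_i=\{l:|\ip{a_i}{a_l}|\ge2m\theta^2\}.
\]
Since $\sum_l\nu_l\ip{a_i}{a_l}^2\le4m$, Chebyshev's inequality gives $\nu(N_i)\le\beta$, where $\beta=1/(m\theta^4)$. For an index set $X$, let
\[
\pi(X)=\sum_{i\in X}\nu_i\,\nu(E_i\cap X),
\]
and let $\pi_u$ be its value on the whole index set.

(1) An upper bound for $\pi(X)$.

The matrix $\sum_{i\in X}\nu_ia_ia_i^T$ has trace at most $4m\nu(X)$. Let $V$ be spanned by its top $\lfloor\kappa\rfloor$ eigenvectors. Each remaining eigenvalue is at most $4m\nu(X)/\kappa$, so
\begin{equation}\label{hs}
\sum_{i,l\in X}\nu_i\nu_l\ip{P_{V^\perp}a_i}{P_{V^\perp}a_l}^2\le\frac{(4m\nu(X))^2}{\kappa}.
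\end{equation}
If $l\in E_i$, then at least one of $|P_Va_i|^2$, $|P_Va_l|^2$ and $|\ip{P_{V^\perp}a_i}{P_{V^\perp}a_l}|$ is at least $u/2$. By (\ref{stable}), the indices with $|P_Va_i|^2\ge u/2$ have mass at most $e\delta^2$. Together with (\ref{hs}), this gives
\begin{equation}\label{dense}
\pi(X)\le2e\beta\delta^2+\frac{4\nu(X)^2}{\theta^2\kappa}\le\frac{CR^4}{m}\big(\delta^2+\nu(X)^2\big).
\end{equation}

(2) A random set $X$.

For fixed $i$, let $v=\sum_{l\in E_i}\nu_l\operatorname{sgn}(\ip{a_i}{a_l})a_l$. Then $\ip{v}{a_i}\ge u\nu(E_i)$. Using this and expanding $|v|^2$, we obtain
\[
4m\theta^2\nu(E_i)^2\le|v|^2\le2m\theta^2\nu(E_i)^2+4m\sum_{l\in E_i}\nu_l\,\nu(N_i\cap N_l).
\]
Sum against $\nu_i$ and apply the Cauchy--Schwarz inequality. The result is
\begin{equation}\label{common}
\sum_i\sum_{l\in E_i}\nu_i\nu_l\,\nu(N_i\cap N_l)\ge\theta^2\pi_u^2/2.
\end{equation}

Let $Y$ be a Poisson process of indices with intensity $r\nu$, where $r=\delta/\beta$, and let $X=\bigcup_{y\in Y}N_y$. Both $i$ and $l$ belong to $X$ whenever $Y$ meets $N_i\cap N_l$. This has probability at least $r\nu(N_i\cap N_l)/2$, because $r\beta\le1$. Hence (\ref{common}) gives
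\[
\E\,\pi(X)\ge r\theta^2\pi_u^2/4=\delta m\theta^6\pi_u^2/4.
\]
On the other hand, $\E\,\nu(X)^2\le\beta^2(r^2+r)=\delta^2+\beta\delta\le2\delta^2\theta^{-4}$, where we used $\delta\ge1/m$. Taking expectations in (\ref{dense}) now yields $\pi_u^2\le CR^{14}\delta/m^2$, that is,
\[
\pi_u\le\frac{CR^7}{m}\,e^{-u/(16\kappa)}.
\]

(3) The moments.

Pairs with $|\ip{a_i}{a_l}|<\kappa$ contribute at most $\kappa^{j-2}\sum_{i,l}\nu_i\nu_l\ip{a_i}{a_l}^2\le\kappa^{j-2}m=R^2\kappa^j/m$. The other pairs contribute $\kappa^j\pi_\kappa+\int_\kappa^{4m}ju^{j-1}\pi_u\,du$. Inserting the bound for $\pi_u$ proves the lemma. \hfill$\square$

\medskip
The third lemma converts bounds for finite differences into bounds for derivatives. Isolating low-order terms by Bernstein's inequality is an idea from Pisier's estimate of the Rademacher projection \cite{Pisier}.

\medskip\noindent\textbf{Lemma 3}
Under the assumptions of Lemma 2, let $\tau=1/(8\sqrt\kappa)$ and $\Lambda\ge1$. Let $F:\R^m\to\R$ be $\Lambda\sqrt m$-Lipschitz, and suppose that
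\[
|F(y+ta_i)-F(y)|\le1\quad\text{for all $y$, all $i$ and all $|t|\le\tau$}.
\]
Put $G(y)=\E F(y+z)$. Let $d\ge2$ be an integer with $2^d\ge C_0\Lambda^2R^4$, where $C_0\ge1$ is a suitable absolute constant. Then, for all $y$ and all real numbers $f_i$ with $|f_i|\le\Lambda$,
\[
\Big|\sum_i\nu_if_i\,\partial_{a_i}^jG(y)\Big|\le\Big(\frac d\tau\Big)^j\Big(1+\sum_i\nu_i|f_i|\Big),\qquad j=1,2,
\]
where $\partial_a=\ip{a}{\nabla}$.

\medskip\noindent\textbf{[Proof]}
Let $\phi(t)=\sum_i\nu_if_i\big(G(y+ta_i)-G(y)\big)$. Then $|\phi(t)|\le\sum_i\nu_i|f_i|$ for $|t|\le\tau$. We use the Hermite expansion
\[
e^{t\ip{a}{z}-t^2|a|^2/2}=\sum_{j\ge0}\frac{t^j}{j!}H_j(a,z),
\]
which converges in $L_2$. For $j\ge1$ its terms satisfy $\E H_j(a,z)=0$ and $\E H_j(a,z)H_j(a',z)=j!\ip{a}{a'}^j$. Since $G(y+ta)=\E F(y+z)e^{t\ip{a}{z}-t^2|a|^2/2}$, we have $\phi(t)=\sum_{j\ge1}c_jt^j$ with
\[
c_j=\frac1{j!}\,\E\Big[F(y+z)\sum_i\nu_if_iH_j(a_i,z)\Big].
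\]
The Gaussian Poincar\'e inequality gives $\operatorname{Var}F(y+z)\le\Lambda^2m$. By the Cauchy--Schwarz inequality and Lemma 2, for $j\ge2$,
\[
|c_j|\tau^j\le\Lambda\sqrt m\cdot\Lambda\Big(\frac{CR^7}{m}\Big)^{1/2}(4\sqrt\kappa\,\tau)^j\le C_0\Lambda^2R^4\,2^{-j}.
\]
Thus the terms with $j>d$ contribute at most $1$ on $[-\tau,\tau]$. The trigonometric polynomial $\sum_{j\le d}c_j(\tau\sin\alpha)^j$ has degree at most $d$ and is bounded by $1+\sum_i\nu_i|f_i|$. Its first two derivatives at $\alpha=0$ are $\tau\phi'(0)$ and $\tau^2\phi''(0)$. By Bernstein's inequality, each differentiation increases the supremum by a factor of at most $d$. \hfill$\square$

\medskip\noindent\textbf{Theorem 1}
Let $0<p<1$, $16m\le n\le m^A$, $L=\ln(n/m)$ and $1\le k\le m$. For every $\Phi\in\R^{m\times n}$ there exist $h\in\ker\Phi$, a set $S$ of $k$ indices and signs $\sigma\in\{-1,1\}^S$ such that
\begin{equation}\label{spike}
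\|h_S-\sigma\|_2\le\frac{\sqrt k}{4},\qquad
\|h_{S^c}\|_p\le C\sqrt{km}\,\Big(\frac mL\Big)^{1/p-1}(\ln L)^{4/p-3}.
\end{equation}

\noindent\textbf{[Proof]}
We may assume that $\Phi$ has rank $m$, since replacing redundant rows only shrinks the null space.

If $L$ is at most a constant depending on $p$ and $A$, Lemma 1(a) suffices. Take any $k$ columns outside $B$. For a suitable choice of signs, their signed sum is a combination of the columns in $B$ with coefficients of $\ell_2$-norm at most $\sqrt k$. These coefficients have $\ell_p$ quasi-norm at most $\sqrt k(2m)^{1/p-1/2}$, which gives (\ref{spike}).

If $n>m^2$, we keep only $m^2$ columns. This decreases $L$ by a factor of at most $A$. So we may assume that $L\le\ln m$ and that $L$ is large in terms of $p$.

(1) The weights and the set $S$.

Apply Lemma 1 with
\[
\varepsilon=L^{-2/p-1},\qquad \kappa=\frac{2m\ln(6/\varepsilon)}{L},
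\]
and replace $\Phi$ by $T\Phi$. Then $R=m/\kappa$ satisfies $1\le R\le L\le\ln m$, so $1\le m/L\le\kappa\le m$. Put $\mu_i=\nu_i$ on $\Omega$ and $\mu_i=\varepsilon/m$ on $B$. By Lemma 1(b) and (c),
\[
\sum_{i=1}^n\mu_ia_ia_i^T=I,\qquad \max_i\mu_i\le\frac{\max(2e^{-L/2},\varepsilon)}{m}=\frac{\varepsilon}{m}.
\]
By (\ref{stable}) with $V=\R^m$, we have $\nu\{i:|a_i|^2>4m\}\le e^{-R}\le\varepsilon$. Hence at least $m$ indices $i\in\Omega$ satisfy $|a_i|^2\le4m$. Let $S$ consist of $k$ of them, and let $\Omega'$ consist of the rest of them. The complement of $\Omega'$ has $\mu$-mass at most $4\varepsilon$, and the restriction of $\nu$ to $\Omega'$ satisfies the assumptions of Lemma 2. Averaging over signs, we can fix $\sigma$ with
\begin{equation}\label{signs}
\Big|\sum_{i\in S}\sigma_ia_i\Big|\le2\sqrt{km}.
\end{equation}

(2) The cost function.

Define a norm on $\R^m$ by
\[
\|y\|_*=\min\big\{\|g_{S^c}\|_1+\sqrt m\,\|g_S\|_2:\ \Phi g=y\big\}.
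\]
For an index set $X$, consider the vector with $g_i=\mu_i\ip{a_i}{y}$ on $X$ and $g_i=0$ elsewhere. It satisfies $\|g\|_1\le\mu(X)^{1/2}|y|$ and $\sqrt m\|g\|_2\le\sqrt\varepsilon|y|$. Taking for $X$ all indices, and then the complement of $\Omega'$, we get
\begin{equation}\label{star}
\|y\|_*\le2|y|,\qquad\|Uy\|_*\le3\sqrt\varepsilon\,|y|,\qquad\text{where }U=\sum_{i\notin\Omega'}\mu_ia_ia_i^T.
\end{equation}
With $\tau=1/(8\sqrt\kappa)$, define
\[
F(y)=\inf\Big\{N+L^{1/p}\sqrt\kappa\,\Big\|y-\sum_{r=1}^Nt_ra_{i_r}\Big\|_*:\ N\ge0,\ i_r\in\Omega',\ |t_r|\le\tau\Big\}.
\]
The function $F$ is nonnegative, even and subadditive, so
\begin{equation}\label{lip}
|F(y+v)-F(y)|\le F(v)\le L^{1/p}\sqrt\kappa\,\|v\|_*.
\end{equation}
Also $F(ta_i)\le1$ for $i\in\Omega'$ and $|t|\le\tau$. Therefore Lemma 3 applies on $\Omega'$ to each function $F_s(y)=F(sy)$ with $0<s\le1$. We take $\Lambda=2L^{1/p}$ and $d=\lceil\log_2(C_0\Lambda^2L^4)\rceil$, so that $\ln L\le d\le C\ln L$. Write $G_s(y)=\E F_s(y+z)$.

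(3) The cost of a Gaussian vector.

Let $\psi(s)=\E F(sz)$. Gaussian integration by parts gives $\nabla^2G_s(0)=\E[\nabla F_s(z)z^T]$. Since $I=\sum_{i\in\Omega'}\nu_ia_ia_i^T+U$, it follows that
\[
s\psi'(s)=\E\ip{\nabla F_s(z)}{z}=\sum_{i\in\Omega'}\nu_i\,\partial_{a_i}^2G_s(0)+\E\ip{\nabla F_s(z)}{Uz}.
\]
By Lemma 3 with $f_i=1$, the sum is at most $128d^2\kappa$. By (\ref{star}) and (\ref{lip}), the last term is at most $3L^{1/p}\sqrt{\kappa\varepsilon m}=3\sqrt{\kappa m/L}\le3\kappa$. The same two inequalities give $\psi(\sqrt\varepsilon)\le2\kappa$. Integrating $\psi'$ over $[\sqrt\varepsilon,1]$, we obtain
\begin{equation}\label{gauss}
\E F(z)\le2\kappa+131d^2\kappa\ln(1/\sqrt\varepsilon)\le Cd^3\kappa.
\end{equation}

(4) The cost of an arbitrary vector.

Fix $y$, and let $w=\nabla G_1(y)$. By (\ref{lip}), $|\ip{w}{v}|\le L^{1/p}\sqrt\kappa\|v\|_*$ for all $v$. For $i\in\Omega'$ we have $\|a_i\|_*\le1$, so the numbers $f_i=\ip{w}{a_i}/\sqrt\kappa$ satisfy $|f_i|\le\Lambda$. They also satisfy $\sum_{i\in\Omega'}\nu_i|f_i|\le|w|/\sqrt\kappa$. Lemma 3 with $j=1$, together with (\ref{star}), gives
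\[
|w|^2=\sum_{i\in\Omega'}\nu_i\ip{w}{a_i}^2+\ip{w}{Uw}\le8d\kappa+8d\sqrt\kappa\,|w|+3\sqrt{\kappa/L}\,|w|.
\]
Hence $|\nabla G_1|\le10d\sqrt\kappa$ everywhere. By subadditivity and (\ref{gauss}),
\begin{equation}\label{cost}
F(y)\le G_1(y)+\E F(z)\le2\,\E F(z)+10d\sqrt\kappa\,|y|\le Cd^3\kappa+10d\sqrt\kappa\,|y|.
\end{equation}

(5) The null vector.

Let $\lambda=d^2\sqrt{\kappa/(km)}$ and $y=\lambda\sum_{i\in S}\sigma_ia_i$. By (\ref{signs}) and (\ref{cost}), $F(y)<K$ for $K=C_1d^3\kappa$ with a constant $C_1\ge1$. By the definition of $F$, we can write $y=\Phi(g'+g)$, where $g'$ is supported on $\Omega'$ and
\[
\|g'\|_p^p\le K\tau^p,\qquad\|g_{S^c}\|_1+\sqrt m\,\|g_S\|_2\le\frac{K}{L^{1/p}\sqrt\kappa}.
\]
Among the vectors supported on $S^c$ with the same image as $g_{S^c}$, some vector of least $\ell_1$-norm has at most $m$ nonzero entries. Replace $g_{S^c}$ by it. Since $m/L\le K$, we then have
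\[
\|g_{S^c}\|_p\le m^{1/p-1}\|g_{S^c}\|_1\le K^{1/p}/\sqrt\kappa.
\]
Extend $\sigma$ by zero, and put $h=\sigma-(g'+g)/\lambda$. Then $\Phi h=0$. As $L$ is large,
\[
\|h_S-\sigma\|_2=\frac{\|g_S\|_2}{\lambda}\le\frac{C_1d\sqrt k}{L^{1/p}}\le\frac{\sqrt k}{4}.
\]
Moreover,
\[
\|h_{S^c}\|_p\le\frac{(2K)^{1/p}}{\lambda\sqrt\kappa}\le C\sqrt{km}\;d^{3/p-2}\kappa^{1/p-1}.
\]
Inserting $d\le C\ln L$ and $\kappa\le Cm(\ln L)/L$ gives (\ref{spike}). \hfill$\square$

\medskip\noindent\textbf{Theorem 2}
Let $0<p<1$, $2<q\le\infty$, $16m\le n\le m^A$ and $L=\ln(n/m)$. Then
\begin{equation}\label{main}
c\,\frac{m^{1/2-1/p}L^{1/p-1}}{(\ln L)^{4/p-3}}\le d_{p,q}(m,n)\le C\,m^{1/2-1/p}L^{1/p-1+1/q},
\end{equation}
where $c,C>0$ depend only on $p$ and $A$.

\medskip\noindent\textbf{[Proof]}
(1) The lower bound.

Apply Theorem 1 with $k=1$. The single entry of $h_S$ has absolute value between $3/4$ and $5/4$, so $\|h\|_q\ge3/4$. Since $L\le Am$, the bound for $\|h_{S^c}\|_p$ in (\ref{spike}) is at least a positive constant. After enlarging $C$, it is therefore also a bound for $\|h\|_p$.

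(2) The upper bound.

We stack an incoherent matrix and a matrix that is optimal for $q=2$, a device used for $p=1$ in \cite{NNW}. For $m<8$ the claim follows from $\|h\|_q\le\|h\|_p$. For $m\ge8$, choose a prime $r$ with $m/8\le r^2\le m/2$, and let $D=\lceil5A\rceil$. Since $m\le r^5$, there are at least $n$ polynomials of degree at most $D$ over $\mathbb F_r$.

Following DeVore \cite{DeVore}, take the indicator vectors in $\R^{r^2}$ of the graphs of $n$ such polynomials as the columns of a matrix $\Phi_1$. Each graph has $r$ points, and two graphs share at most $D$ points. The $i$th row of $\Phi_1^T\Phi_1h=0$ gives $r|h_i|\le D\|h\|_1$. Thus
\[
\|h\|_\infty\le Cm^{-1/2}\|h\|_1\quad\text{on }\ker\Phi_1.
\]
By (\ref{small}), there is a matrix $\Phi_2$ with $\lfloor m/2\rfloor$ rows such that
\[
\|h\|_2\le C(L/m)^{1/p-1/2}\|h\|_p\quad\text{on }\ker\Phi_2.
\]
H\"older's inequality between $\ell_p$ and $\ell_2$ then gives $\|h\|_1\le C(L/m)^{1/p-1}\|h\|_p$ on $\ker\Phi_2$. The stacked matrix has at most $m$ rows, and on its null space
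\[
\|h\|_\infty\le Cm^{1/2-1/p}L^{1/p-1}\|h\|_p.
\]
The inequality $\|h\|_q\le\|h\|_2^{2/q}\|h\|_\infty^{1-2/q}$ finishes the proof. \hfill$\square$

\section{Discussions}

Throughout this section, $0<p<1$ and $16m\le n\le m^A$.

(1) For $q=\infty$, Theorem 2 determines the power of the logarithm:
\[
d_{p,\infty}(m,n)=m^{1/2-1/p}L^{1/p-1+o(1)}\qquad(L\to\infty).
\]
For $p=1/2$, for example, (\ref{old}) places the exponent of $L$ between $0$ and $3/2$, and its true value is $1$. For every $q>2$, neither side of (\ref{old}) has the correct order.

(2) No decoder can distinguish $h$ from $-h$ when $h\in\ker\Phi$. Hence every matrix and every decoder make an entrywise error of at least $d_{p,\infty}(m,n)$ on some $x$ with $\|x\|_p\le1$. With the stacked matrix above, every solution of $(P_p)$ satisfies
\[
\|\hat x-x\|_\infty\le Cm^{1/2-1/p}L^{1/p-1}\|x\|_p\qquad\text{for all }x\in\R^n.
\]
This pair is therefore optimal up to the factor $C(\ln L)^{4/p-3}$.

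(3) The null space constant $\gamma_{p,k}(\Phi)$ is the supremum of $\|h_S\|_p^p/\|h_{S^c}\|_p^p$ over nonzero $h\in\ker\Phi$ and sets $S$ of size $k$. It controls the stability of $(P_p)$ for nearly $k$-sparse signals. In Theorem 1, at least $3k/4$ entries of $h_S$ have absolute value at least $1/2$. So, for every $\Phi$ and every $k\le m$,
\[
\gamma_{p,k}(\Phi)\ge c\,\Big(\frac km\Big)^{1-p/2}\frac{L^{1-p}}{(\ln L)^{4-3p}}.
\]
For fixed $k$ and large $m$, the stacked matrix attains this bound up to the power of $\ln L$, because $\|h_S\|_p^p\le k\|h\|_\infty^p$.

(4) Inequality (\ref{cost}) says that a whole ellipsoid adapted to the columns can be represented, up to a small remainder, by about $m/L$ columns with small coefficients. For Gaussian matrices, a statement of this kind is known as the $\ell_p$ quotient property \cite{SY}. Here no assumption is made on the matrix.

(5) Three questions are not settled. We do not know whether the power of $\ln L$ can be removed. For finite $q$, a further gap of $L^{1/q}$ remains in (\ref{main}). Finally, the polynomial bound on $n$ is used on both sides, through the condition $R\le2\ln m$ of Lemma 2 and through the coherence of $\Phi_1$.

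\section{Conclusion}

For $0<p<1$ and polynomially many columns, the best inequality between the $\ell_p$ quasi-norm and the $\ell_\infty$-norm on a null space has been found up to an iterated-logarithmic factor. This identifies the limit of uniform entrywise recovery by $\ell_p$-minimization. It also reduces the gap for the Gelfand widths in $\ell_q$, $q>2$, from $L^{1/p-1/2}$ to $L^{1/q+o(1)}$. Closing the gap for finite $q$ is the natural next problem.

\begin{thebibliography}{99}
\bibitem{Donoho} D. L. Donoho, Compressed sensing, \emph{IEEE Trans. Inform. Theory} 52 (2006), 1289--1306.
\bibitem{Chartrand} R. Chartrand, Exact reconstruction of sparse signals via nonconvex minimization, \emph{IEEE Signal Process. Lett.} 14 (2007), 707--710.
\bibitem{CWX} T. T. Cai, L. Wang and G. Xu, New bounds for restricted isometry constants, \emph{IEEE Trans. Inform. Theory} 56 (2010), 4388--4394.
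\bibitem{Zhang} Z. Zhang, Sharp inequality for $\ell_p$ quasi-norm and $\ell_q$-norm with $0<p\le1$ and $q>1$, arXiv:2312.16394 (2023).
\bibitem{Kashin} B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, \emph{Math. USSR Izv.} 11 (1977), 317--333.
\bibitem{GG} A. Yu. Garnaev and E. D. Gluskin, On widths of the Euclidean ball, \emph{Soviet Math. Dokl.} 30 (1984), 200--204.
\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, \emph{J. Complexity} 26 (2010), 629--640.
\bibitem{Gluskin} E. D. Gluskin, On some finite-dimensional problems in the theory of widths, \emph{Vestnik Leningrad Univ. Math.} 14 (1982), 163--170.
\bibitem{Vybiral} J. Vyb\'\i ral, Widths of embeddings in function spaces, \emph{J. Complexity} 24 (2008), 545--570.
\bibitem{KW} J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems, \emph{Canad. J. Math.} 12 (1960), 363--366.
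\bibitem{ABS} S. Arora, B. Barak and D. Steurer, Subexponential algorithms for unique games and related problems, \emph{J. ACM} 62 (2015), Article 42.
\bibitem{Pisier} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}, Cambridge University Press, 1989, Chapter 2.
\bibitem{NNW} J. Nelson, H. L. Nguyen and D. P. Woodruff, On deterministic sketching and streaming for sparse recovery and norm estimation, \emph{Linear Algebra Appl.} 441 (2014), 152--167.
\bibitem{DeVore} R. A. DeVore, Deterministic constructions of compressed sensing matrices, \emph{J. Complexity} 23 (2007), 918--925.
\bibitem{SY} R. Saab and \"O. Y\i lmaz, Sparse recovery by non-convex optimization -- instance optimality, \emph{Appl. Comput. Harmon. Anal.} 29 (2010), 30--48.
\end{thebibliography}

\end{document}
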